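# What Separate Risk Audits Guarantee About a Cascade of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade can be assembled from models that were audited one at a time, each deferring when its estimated risk is high. But an audit describes the whole population, while a later stage only receives the inputs that earlier stages declined. We determine what separate audits can guarantee under arbitrary dependence between the models. Among cascades with any stopping rule and any way of combining answers, the best worst-case sum of loss and query cost is exactly the length of a shortest path. An optimal cascade queries models by increasing price and defers when the current risk exceeds the price of the next model. No randomized adaptive router guarantees more than such a cascade does at half price, and this factor 2 cannot be lowered below 4/3. The results also show which kind of epistemic information matters. Adding each model's exact average excess decision risk to its calibrated confidence leaves the optimal cascade guarantee unchanged, whereas a locally calibrated excess risk can improve it.

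## 1 Introduction: audited models do not make an audited cascade

Melo, Varoquaux & Le Morvan (2026) estimate, input by input, the excess decision risk of a black-box model. They then query language models from smallest to largest until this estimate falls below a threshold. The design is modular: each risk estimator concerns a single model, and seven models yield 120 cascades.

This modularity leaves a gap. A large model may be accurate overall and still make most of its mistakes on the inputs that a small model defers. Neither audit would show it. A joint evaluation would, but it is unavailable when audits come from different parties or use different samples of the population.

What can be promised from the separate audits alone, and which deferral rule promises the most? A rule could compare answers, vote, return to an earlier model, or use one score to choose the next query. We show that little of this helps. Our contributions are:

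- **An exact minimax cascade**: A shortest path selects the models, and each threshold is the next model's price. No other cascade has a better guarantee (Theorem 1).
- **A bound on the value of routing**: Full adaptivity is worth at most a factor 2 on prices, for any number of models. It can be worth any factor below 4/3 (Theorem 2, Proposition 1).
- **Consequences for epistemic deferral**: Average epistemic risk does not improve the cascade guarantee, but local epistemic risk can. Sharing one threshold across stages can lose an unbounded factor (Section 4).

## 2 Background and related work

**Notations** Let $(X,Y)$ be an input and a binary label. Write $f^*(X)=\mathbb P[Y=1\mid X]$ and $\delta^*(X)=\mathbf 1_{f^*(X)\ge1/2}$. There are $M$ models. Querying model $m$ costs $c_m\in[0,\frac12]$, in units of one classification error. The query returns an answer $d_m\in\{0,1\}$ and a risk score $\rho_m\in[0,\frac12]$, both functions of $X$.

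### 2.1 Total and epistemic loss

We consider two losses for an answer $d$:

$$L^{\rm tot}(d)=\mathbf 1_{d\ne Y},\qquad L^{\rm epi}(d)=|2f^*(X)-1|\,\mathbf 1_{d\ne\delta^*(X)}.$$

The second is the pointwise excess decision risk for 0–1 costs (Perez-Lebel et al., 2025; Melo et al., 2026, Proposition 5). Their expectations differ by the Bayes error $B=\mathbb E\min(f^*,1-f^*)$. Results stated for $L$ hold for either choice. In both cases, a fair coin has conditional expected loss at most $\frac12$.

### 2.2 Separate audits

**Definition 1** (Audits and worlds). *An audit of model $m$ reports the law of $\rho_m$ and guarantees that*

$$\mathbb E[L(d_m)\mid\rho_m]=\rho_m.\tag{1}$$

*A world is a distribution of $(X,Y)$, together with model outputs, that agrees with all $M$ audits.*

For example, the mean loss of a model in each leaf of its own partition satisfies (1). We summarize an audit by

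$$\Psi_m(t)=\mathbb E\min(\rho_m,t),\qquad e_m=\Psi_m(\tfrac12),$$

and write $e_{\min}=\min_m e_m$. The *rejection curve* $\Psi_m$ is the risk of Chow's (1970) rule when abstaining costs $t$. The number $e_m$ is the model's mean loss.

### 2.3 Cascades and routing policies

**Definition 2** (Policies). *A policy knows the audits. It chooses queries from the outputs seen so far and its own randomness, then returns an answer. A cascade is a policy that queries a fixed list of distinct models in order. Its stopping rule and final answer may depend arbitrarily on past outputs and on its randomness.*

Let $J$ be the expected loss of the final answer plus the expected total price. The best guarantees are

$$V_{\rm casc}(c)=\inf_{\text{cascades}}\ \sup_{\text{worlds}}J,\qquad V_{\rm all}(c)=\inf_{\text{policies}}\ \sup_{\text{worlds}}J.$$

The first infimum includes the choice of the list and of its order.

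### 2.4 Related work

**Deferral with joint information** The Bayes rule for two models compares the price with the difference of their conditional errors (Jitkrittum et al., 2023). Dekoninck et al. (2025) combine routing and cascading, and Zellinger & Thomson (2025) fit a copula to calibrated confidences. Recent certification methods evaluate the assembled system, or each stage on the inputs that reach it (Jung et al., 2024; Pona et al., 2026; Sun et al., 2026). All of these use information that separate audits do not contain.

**Aggregation under unknown dependence** The closest work is de Oliveira, Ishii & Lin (2021). Given free signals with known marginals, two states and two actions, they show that following the best single source is minimax. They decompose larger two-state decision problems into binary ones. Arieli et al. (2023) study related robust aggregation rules. Neither work charges for observations.

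At zero prices, Theorem 1 reduces to the single-source conclusion for our audits. We borrow the idea of building the adversary from least upper bounds in Blackwell's (1953) order. With prices, the adversary must also prevent profitable queries after every history. To our knowledge, this sequential problem had not been solved.

**Related techniques** Optimal stopping under marginal constraints also arises in robust pricing of American options (Hobson & Neuberger, 2017). Our polygonal approximation of a concave function resembles the discretizations of interpolation theory (Brudnyi & Krugljak, 1991).

## 3 Minimax deferral from separate audits

### 3.1 The optimal cascade

Give the list $(m_1,\dots,m_k)$ the length

$$c_{m_1}+\sum_{i=1}^{k-1}\Psi_{m_i}(c_{m_{i+1}})+e_{m_k}.\tag{2}$$

The empty list stands for a coin toss and has length $\frac12$. Let $S(c)$ be the smallest length.

The *price cascade* of a list accepts the answer of $m_i$ if $\rho_{m_i}\le c_{m_{i+1}}$, and otherwise continues. It always accepts the last model.

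**Theorem 1** (Exact minimax cascade, A.2). *For all audits and prices,*

$$V_{\rm casc}(c)=S(c).$$

*The price cascade of a shortest list attains this value. The list can be chosen with strictly increasing prices.*

The upper bound charges each stage for its loss and its deferrals over the entire population, as if no earlier stage had removed any input. This looks wasteful, and the substance of the theorem is that, once the list is optimized, nothing better can be guaranteed. In particular, voting and falling back on the lowest score bring no improvement.

Unlike the Bayes rule, the threshold does not involve the next model's accuracy. Accuracy only determines which models enter the list.

For the lower bound, we construct a world that satisfies every audit, yet in which no stage lowers the conditional error by more than its price.

### 3.2 Beyond cascades

A router can skip models, branch on scores and randomize its order. A single world must now defeat all these choices at once.

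**Theorem 2** (A half-price cascade matches every router, A.3). *For all audits and prices,*

$$S(c/2)\le V_{\rm all}(c)\le S(c).$$

*Consequently, $S(c)-e_{\min}\le2\,(V_{\rm all}(c)-e_{\min})$.*

The factor applies to prices only, so the result remains informative when errors are much larger than query costs. Some factor is necessary.

**Proposition 1** (Routing can help, A.4). *For every $1\le K<4/3$, there are three audited models and prices $c$ such that $V_{\rm all}(c)<S(c/K)$.*

### 3.3 The rule in practice

**Computation -** Sort the models by price and set

$$p_j=\min\Big\{c_j,\ \min_{i<j}\big[p_i+\Psi_i(c_j)\big]\Big\}.$$

Then $S(c)=\min\{\frac12,\min_j(p_j+e_j)\}$. This takes $O(M^2)$ evaluations of the rejection curves.

**Estimated risks -** Suppose that (1) is replaced by $\mathbb E|\rho_m-L^{\rm epi}(d_m)|\le\eta_m$. The epistemic guarantee (2) then holds with an extra term $\sum_i\eta_{m_i}$ (A.2). Melo et al. (2026, Proposition 7) give conditions under which these errors vanish for their estimator.

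**Scope -** The upper bound (2) holds for any nonnegative loss, including losses on free-form answers. The lower bounds concern policies that rely only on Definition 1, and stronger information can help. For instance, in a binary task, a score known to equal $L^{\rm epi}$ at every input would remove the need to defer: one would flip each answer with a positive score.

## 4 Consequences for epistemic deferral

### 4.1 Epistemic risk must be local

Suppose that the audits concern $L^{\rm tot}$, so that $1-\rho_m$ is a calibrated confidence. The average excess decision risk of model $m$ is $e_m-B$. Knowing it exactly amounts to knowing $B$.

**Proposition 2** (Average epistemic risk does not help, A.2). *For $L=L^{\rm tot}$ and any $B\in[0,e_{\min}]$, restricting the worlds to those with Bayes error $B$ leaves $V_{\rm casc}(c)=S(c)$ unchanged.*

This has a strong consequence for noisy tasks. If the aleatoric error $\min(f^*,1-f^*)$ is everywhere at least the largest price, so is every score. Then $\Psi_i(c_j)=c_j$ for all $i,j$, and no cascade has a better guarantee than the best list with at most one model.

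Local epistemic audits escape this obstruction. Take $f^*\in\{0.2,0.8\}$ and two models:

- Model 1 is free. It is Bayes optimal on a recognized 90% of inputs and guesses on the rest.
- Model 2 is Bayes optimal and costs $0.02$.

| Information in the audits | Scores of model 1 | Best cascade guarantee above the Bayes error |
|---|---|---|
| Total loss | 0.2 or 0.5 | 0.02 |
| Total loss and exact $B$ | 0.2 or 0.5 | 0.02 |
| Epistemic loss | 0 or 0.3 | 0.002 |

The two scores rank the inputs identically. The epistemic audits help because they exclude worlds in which the errors of model 2 concentrate on the deferred inputs.

### 4.2 One threshold is not enough

The cascades of Melo et al. (2026) use the same threshold $\tau$ at every stage.

**Proposition 3** (Cost of a common threshold, A.5). *For every $0<\eta\le1/10$, there are three audited models with $S(c)\le3\eta^4$ and a world with the following property. Every nonempty cascade that accepts the first score at most $\tau$, and otherwise returns one of the queried answers, has $J\ge\eta^3/2$. This holds for every list and every $\tau$.*

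## 5 Conclusion: defer when the risk exceeds the next price

Separate audits determine an exact guarantee for cascades, and a simple threshold rule attains it. Adaptive routing improves on that rule by no more than halving the prices would.

Two questions remain open. The best constant in Theorem 2 lies in $[4/3,2]$, and we have not determined it. We have also not solved the problem for richer audits that report class-specific calibration curves.

## Appendix A: Proofs

### A.1 Preliminaries

For a random variable $r\in[0,\frac12]$, write $H_r(t)=\mathbb E\min(r,t)$. Call a function $H$ on $[0,\frac12]$ a *curve* if it is concave and nondecreasing, with $0\le H(t)\le t$. Every curve equals some $H_r$: take $\mathbb P[r>t]=H'(t+)$ for $t<\frac12$. The minimum of two curves is a curve.

We use one published result.

**Theorem** (Strassen, 1965; Shaked & Shanthikumar, 2007, Theorem 4.A.5). *If $H_r\le H_\rho$, the two laws have a coupling with $\mathbb E[r\mid\rho]\le\rho$. If their means also agree, then $\mathbb E[r\mid\rho]=\rho$ in this coupling.*

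**Lemma 1** (Matching an audit). *Let $a\in\{0,1\}$ and $r\in[0,\frac12]$ satisfy $\mathbb P[a\ne Y\mid r]=r$ and $H_r\le\Psi_m$. From $(a,r)$ and independent randomness, one can generate outputs $(d_m,\rho_m)$ that satisfy audit $m$ for $L^{\rm tot}$.*

*Proof.* Draw $\rho_m$ given $r$ from Strassen's coupling. Then

$$s:=\mathbb P[a\ne Y\mid\rho_m]=\mathbb E[r\mid\rho_m]\le\rho_m.$$

Obtain $d_m$ by flipping $a$ with probability $(\rho_m-s)/(1-2s)$, taken as zero when $s=\frac12$. Its conditional error is $\rho_m$. □

For $t\in[0,\frac12]$, let $W(t)$ be the minimum of (2) with $e_{m_k}$ replaced by $\Psi_{m_k}(t)$. Lists may contain repetitions, and the empty list has value $t$.

**Lemma 2** (Path function). *The minimum is attained by a list with strictly increasing prices. The function $W$ is a curve, $W(\frac12)=S(c)$, and*

$$W(t)\le W(c_m)+\Psi_m(t)\qquad\text{for all }m,t.\tag{3}$$

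*Proof.* If $c_{m_{i+1}}\le c_{m_i}$, deleting $m_i$ removes a nonnegative term and does not increase the preceding term. Hence $W$ is a minimum of finitely many nonnegative, nondecreasing concave functions, one of which is $t$. Appending $m$ to a list that attains $W(c_m)$ proves (3). □

It suffices to prove lower bounds for $L^{\rm tot}$. Indeed, including $Y$ in $X$ makes $L^{\rm epi}=L^{\rm tot}$ without changing what a policy observes.

### A.2 Proof of Theorem 1 and Proposition 2: Exact minimax cascade

**Upper bound.** The loss plus total price of the price cascade is pointwise at most

$$c_{m_1}+\sum_{i<k}\Big[L(d_{m_i})\mathbf 1_{\rho_{m_i}\le c_{m_{i+1}}}+c_{m_{i+1}}\mathbf 1_{\rho_{m_i}>c_{m_{i+1}}}\Big]+L(d_{m_k}).$$

By (1), the expectation is (2). For estimated risks, replacing $L(d_{m_i})$ by $\rho_{m_i}$ changes the expectation by at most $\eta_{m_i}$, as claimed in Section 3.3.

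**Lower bound.** Fix a cascade. Append the unused models to its list, and number all models in the resulting order. Write $S=S(c)$.

*Step 1: a martingale of beliefs.* We construct a Markov martingale $g_0,\dots,g_M$ with values in $[0,\frac12]\cup\{1\}$, and put $r_k=\min(g_k,1-g_k)$. Start from $g_0=r_0$ with curve $W$, so that $\mathbb Er_0=S\ge e_{\min}$. Transition $k$ has two parts.

- *Reveal.* If $r_{k-1}>0$, then with probability $\theta_k\min(1,c_k/r_{k-1})$, replace $g_{k-1}$ by a Bernoulli variable with mean $g_{k-1}$. Otherwise leave it unchanged. Call the result $g'_k$, and let $r'_k=\min(g'_k,1-g'_k)$. Then

$$r'_k\le r_{k-1},\qquad\mathbb E[r'_k\mid g_{k-1}]=r_{k-1}-\theta_k\min(r_{k-1},c_k).\tag{4}$$

  Here $\theta_k$ is the largest number in $[0,1]$ for which $\mathbb Er'_k\ge e_{\min}$.

- *Spread.* Draw $r_k$ given $r'_k$ so that

$$\mathbb E[r_k\mid r'_k]=r'_k,\qquad H_{r_k}=\min(H_{r'_k},\Psi_k).\tag{5}$$

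  Set $g_k=1$ if $g'_k=1$, and $g_k=r_k$ otherwise. This is consistent because $r'_k=0$ forces $r_k=0$.

Both parts preserve the conditional mean of $g$. By Strassen's theorem, the spread exists whenever $\mathbb Er'_k\le e_k$, since $H_{r'_k}$ and the target curve then agree at $\frac12$.

*Step 2: the spread always exists.* If $\theta_j<1$ for some $j\le k$, then $\mathbb Er'_j=e_{\min}$. Means never increase, so $\mathbb Er'_k\le e_k$.

As long as every $\theta_j$ equals one, we maintain the invariant

$$\mathbb E(r_k-t)_+\le S-W(t)\qquad\text{for all }t\in[0,\tfrac12].\tag{6}$$

It holds with equality at $k=0$. Assume it at $k-1$. Then (4), (6) and (3) give, in turn,

$$\mathbb Er'_k=\mathbb E(r_{k-1}-c_k)_+\le S-W(c_k)\le e_k.\tag{7}$$

So the spread exists, and

$$\begin{aligned}
\mathbb E(r_k-t)_+&=\max\{\mathbb E(r'_k-t)_+,\ \mathbb Er'_k-\Psi_k(t)\}&&(8)\\
&\le\max\{S-W(t),\ S-W(c_k)-\Psi_k(t)\}&&(9)\\
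&=S-W(t).&&(10)
\end{aligned}$$

(8): By (5) and the identity $\mathbb E(r-t)_+=\mathbb Er-H_r(t)$.

(9): By $r'_k\le r_{k-1}$, the invariant at $k-1$, and (7).

(10): By (3).

*Step 3: the world.* Given the martingale, draw $Y$ as a Bernoulli variable with mean $g_M$. Then $\mathbb P[Y=1\mid g_0,\dots,g_k]=g_k$. Generate the outputs of model $k$ by applying Lemma 1 to $(\mathbf 1_{g_k=1},r_k)$, which (5) permits.

Let $X$ contain the martingale and all outputs. Its Bayes error is $\mathbb Er_M\ge e_{\min}$. To obtain any smaller value $B$, let $X$ also disclose $Y$ on an independent event of probability $1-B/\mathbb Er_M$. The outputs are unaffected.

*Step 4: no stage is profitable.* Let $\mathcal F_k$ be generated by $g_0,\dots,g_k$, the cascade's randomness, and the independent randomness of Lemma 1. By (4) and (5), the process $r_k+\sum_{i\le k}c_i$ is a submartingale for this filtration.

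The number $T\le M$ of queries is a stopping time. Any $\mathcal F_T$-measurable answer has conditional error at least $r_T$. Optional stopping gives

$$J\ge\mathbb E\Big[r_T+\sum_{i\le T}c_i\Big]\ge\mathbb Er_0=S.\qquad\square$$

### A.3 Proof of Theorem 2: A half-price cascade matches every router

The upper bound follows from Theorem 1. For the lower bound, let $W$ be the path function for the prices $c/2$, and put $U(t)=W(t/2)$. Inequality (3) becomes

$$W(t)-U(c_m)\le\Psi_m(t).\tag{11}$$

*Step 1: a polygon above $U$.* Start from $(x_0,y_0)=(\frac12,W(\frac12))$. Given $x_i>0$ with $U(x_i)\le y_i\le W(x_i)$, define

$$q_i=\inf_{0\le t<x_i}\frac{y_i-U(t)}{x_i-t},\qquad\ell_i(t)=y_i+q_i(t-x_i).$$

Then $0\le q_i\le y_i/x_i\le1$, and $\ell_i\ge U$ on $[0,x_i]$.

The line $\ell_i$ meets $U$ at some $\gamma_i\in[0,x_i]$. If $y_i=U(x_i)$, take $\gamma_i=x_i$. Otherwise the ratio tends to infinity as $t\to x_i$, so the infimum is attained at some $\gamma_i$.

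Set $x_{i+1}=\gamma_i/2$ and $y_{i+1}=\ell_i(x_{i+1})$, stopping if $x_{i+1}=0$. We have

$$W(x_{i+1})=U(\gamma_i)=\ell_i(2x_{i+1})=y_{i+1}+q_ix_{i+1}.\tag{12}$$

Thus $U(x_{i+1})\le y_{i+1}\le W(x_{i+1})$, and the construction can continue. Moreover $q_{i+1}\ge q_i$, because $\ell_i$ passes through $(x_{i+1},y_{i+1})$ and lies above $U$.

Since $x_{i+1}\le x_i/2$ and $0\le y_i\le x_i$, the vertices reach or converge to the origin. The function $H$ equal to $\ell_i$ on $[x_{i+1},x_i]$, with $H(0)=0$, is therefore a curve.

Let $D$ have curve $H$. It is supported on $\{0\}\cup\{x_i\}$, with $\mathbb P[D>x_{i+1}]=q_i$. By construction and (12),

$$\mathbb ED=S(c/2),\qquad H\ge U,\qquad H(x_i)+x_i\,\mathbb P[D>x_i]=W(x_i)\quad\text{for all }i.\tag{13}$$

*Step 2: the world.* Given $D$, draw $Y$ as a Bernoulli variable with mean $D$. Let $\xi$ be uniform on $[0,1]$ and independent of $(D,Y)$. Say that model $m$ *succeeds* if $\xi D\le c_m$. Put $(a_m,r_m)=(Y,0)$ on success, and $(a_m,r_m)=(0,D)$ otherwise. Then $\mathbb P[a_m\ne Y\mid r_m]=r_m$.

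We claim that $H_{r_m}\le\Psi_m$. If $c_m=\frac12$, then $r_m=0$ and the claim is immediate. Otherwise, $H_{r_m}$ is affine between consecutive points of $\{0\}\cup\{x_i:x_i>c_m\}$, a set that contains $\frac12$. As $\Psi_m$ is concave, it suffices to check the points $x=x_i>c_m$:

$$\begin{aligned}
H_{r_m}(x)&=\mathbb E\big[(1-c_m/D)\min(D,x)\,\mathbf 1_{D>c_m}\big]\\
&\le\mathbb E\big[(D-c_m)_+\mathbf 1_{D\le x}\big]+x\,\mathbb P[D>x]\\
&=H(x)-H(c_m)+c_m\,\mathbb P[D>x]\\
&\le W(x)-U(c_m)&&(14)\\
&\le\Psi_m(x).&&(15)
\end{aligned}$$

(14): By $c_m<x$ and (13).

(15): By (11).

Lemma 1 now supplies outputs that satisfy every audit. Let $X$ contain them.

*Step 3: no query is profitable.* Give the policy extra information: $D$, the randomness of Lemma 1, whether each query succeeds, and $Y$ after a success. This determines all the outputs it sees. Its smallest conditional error is $D$ before the first success and zero afterwards.

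Suppose that $D>0$ and no query has succeeded. Let $s$ be the largest price paid so far, with $s=0$ initially. Conditionally on the history, $\xi D$ is uniform on $(s,D]$. A query of price $\gamma$ therefore succeeds with probability

$$\min\Big\{1,\frac{(\gamma-s)_+}{D-s}\Big\}\le\frac\gamma D.$$

It lowers the conditional error by at most $\gamma$ in expectation. Hence the conditional error plus the total price paid is a submartingale under every policy. Optional stopping gives $J\ge\mathbb ED=S(c/2)$.

Finally, $\lambda\mapsto S(\lambda c)$ is concave on $[0,1]$, as a minimum of concave functions, and equals $e_{\min}$ at zero. So $S(c/2)\ge\frac12(S(c)+e_{\min})$, which gives the last assertion. □

### A.4 Proof of Proposition 1: Routing can help

For small $x>0$, take prices $c=K\,(0,x/2,x)$ and the following audits:

- $\rho_1$ is uniform on $\{x,\frac12\}$;
- $\rho_2$ is uniform on $\{0,\frac12\}$;
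- $\rho_3$ is constant, equal to $\frac14-\frac x2$.

At prices $c/K$, all seven nonempty increasing lists have length $v=\frac14+\frac x2$. Thus $S(c/K)=v$.

Fix a world and let $u=\mathbb P[\rho_1=x,\rho_2=\frac12]$. Consider two policies, both of which start by querying model 1.

*Policy I.* If $\rho_1=\frac12$, query and follow model 3. Otherwise query model 2. Follow it if $\rho_2=0$, and query and follow model 3 if not. An answer with score zero has zero loss, so the expected loss is at most $e_3=v-x$. Adding the prices,

$$J_{\rm I}\le v-x+\tfrac34Kx+Kxu.$$

*Policy II.* If $\rho_1=x$, follow model 1. Otherwise query model 2. Follow it if $\rho_2=0$, and toss a coin if not. Then

$$J_{\rm II}\le\tfrac x2+\tfrac14Kx+\tfrac12\big(\tfrac12-u\big)=v+\tfrac14Kx-\tfrac u2.$$

Choose between the two policies with odds $1:2Kx$. The unknown $u$ cancels, so in every world

$$J\le v+\frac{-x(1-3K/4)+K^2x^2/2}{1+2Kx}.$$

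For $K<4/3$ and $x$ small enough, this is below $v$. □

### A.5 Proof of Proposition 3: Cost of a common threshold

Take prices $(0,\eta^3,\eta)$. Let $A$ be an event of probability $\eta$. Let $A_1,A_2\subset A$ be disjoint events of probabilities $\eta^2$ and $\eta^3$. Set

$$\rho_1=\eta^2\mathbf 1_A,\qquad\rho_2=\eta^2\mathbf 1_{A_1}+\tfrac12\mathbf 1_{A_2},\qquad\rho_3=0.$$

The list $(1,2,3)$ has length $3\eta^4$.

Consider the following world. On $A_2$, models 1 and 2 give the same answer, which is wrong half the time. Model 1 has its remaining error mass $\eta^3/2$ in $A\setminus A_2$. Model 2 errs with probability $\eta^2$ on $A_1$. There are no other errors, so all three audits hold.

A cascade that starts with model 2 or 3 pays at least $\eta^3$. A cascade that starts with model 1 falls into one of three cases.

- If $\tau\ge\eta^2$, it always accepts model 1 and loses $\eta^3$.
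- If $\tau<\eta^2$ and the list contains model 3, it queries that model on $A_1$ and pays at least $\eta^3$.
- If the list omits model 3, its answer on $A_2$ comes from model 1 or 2, and it loses at least $\eta^3/2$. □
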